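\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\title{Obstruction to the bilinear control of the Gross-Pitaevskii equation with a logarithmic potential:\\ a proof without Strichartz estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2019, Chambrion and Thomann extended the obstruction of Ball, Marsden, and Slemrod to the defocusing Gross-Pitaevskii equation on $\R^3$ with a logarithmic control potential and controls in $L^r_{loc}$, $r>1$. We give an elementary proof of their theorem, including the construction of the flow. Compactness is deduced from the energy identity, and no Strichartz estimate is used.
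\end{abstract}

\section{Introduction and results}

\subsection{Introduction}

Let $H=-\Delta+|x|^2$ be the harmonic oscillator on $\R^3$ and let $\sigma\in\{0,1\}$. This note concerns the system
\begin{equation}\label{NLS}
\left\{
\begin{array}{l}
i\partial_t\psi+H\psi=u(t)K(x)\psi-\sigma|\psi|^2\psi,\qquad (t,x)\in\R\times\R^3,\\
\psi(0)=\psi_0,
\end{array}
\right.
\end{equation}
in which a real control $u$ acts through a fixed real potential $K$.

We write $\|\cdot\|_p$ for the norm of $L^p=L^p(\R^3)$. The state space is the energy space $\cH^1=D(H^{1/2})$, with
\[
\|f\|_{\cH^1}^2=\|\nabla f\|_2^2+\big\||x|f\big\|_2^2 .
\]
Its dual is denoted by $\cH^{-1}$. The real scalar product $(f,g)=\Re\int_{\R^3}f\cdot\overline g\,dx$ extends to the duality between $\cH^{-1}$ and $\cH^1$.

\subsection{Ball-Marsden-Slemrod obstructions}

Consider a system $\dot\psi=A\psi+u(t)B\psi$ in an infinite dimensional Banach space, where $A$ generates a $C^0$ semigroup and $B$ is bounded. By a theorem of \citet{BMS}, countably many compact sets cover all the states that can be reached from a given one with $L^r$ controls, $r>1$. These states therefore form a meager set, and exact controllability fails. The case $r=1$ and some unbounded operators $B$ were treated by \citet{BCC19,BCC20}. \citet{Dirr} derived the obstruction from a compactness principle for contractions, for semilinear systems whose vector fields are linearly bounded and Lipschitz on bounded sets. This does not cover \eqref{NLS} in $\cH^1$.

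For \eqref{NLS}, the obstruction was obtained by \citet{CT20} for a class of potentials which act boundedly on $\cH^1$, and by \citet{CT19} for a logarithmic potential, which does not. The latter paper contains the only earlier proof of Theorem~\ref{main} that we know of. It constructs the flow by contraction in a Strichartz space, and then estimates one derivative of each term of the Duhamel formula. This calls for the endpoint Strichartz estimates, for norm equivalences and product rules in the $L^p$-based Sobolev spaces $\mathcal W^{1,p}$ of $H$, for a global bound in $L^2_t\mathcal W^{1,6}$, and for a separate compactness lemma on Duhamel integrals. None of these is needed below.

\subsection{Main result}

We give a new proof of the following statement.

\begin{thm}[\citealp{CT19}]\label{main}
Let $K(x)=\log(|x|)\mathbf 1_{\{|x|\le1\}}$ and $\sigma\in\{0,1\}$. For each $\psi_0\in\cH^1$ and each real control $u\in\bigcup_{r>1}L^r_{loc}(\R)$, problem \eqref{NLS} has exactly one solution in $\cC(\R;\cH^1)$. This defines a global flow $\psi(t)=\Phi^u(t)(\psi_0)$.

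For each $\psi_0\in\cH^1$, the attainable set
\[
\mathcal A(\psi_0)=\Big\{\Phi^u(t)(\psi_0)\;:\;t\in\R,\ u\in\bigcup_{r>1}L^r_{loc}(\R)\Big\}
\]
is a countable union of compact subsets of $\cH^1$.
\end{thm}

Here ``solution'' means mild solution:
\[
\psi(t)=e^{itH}\psi_0+i\int_0^te^{i(t-s)H}\big(\sigma|\psi|^2\psi-uK\psi\big)(s)\,ds .
\]
Uniqueness holds with no additional space-time condition, so the flow is the same as in \citet{CT19}.

\subsection{Content of the paper}

The proof rests on one observation. The energy of a solution varies at the rate $uJ(\psi)$, where $J$ is a \emph{bounded quadratic form} on $\cH^1$. If the controls converge weakly, the solutions converge in $L^4$, so the nonlinear term drops out when their energies are compared. What remains is quadratic, and it gives a linear Gr\"onwall inequality for the squared distance in $\cH^1$. Thus we never estimate a derivative of $K\psi$ or of $|\psi|^2\psi$.

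Section~\ref{tools} lists the three classical estimates that we use. Section~\ref{global} constructs the flow and proves the energy identity. Section~\ref{meager} proves the obstruction.

Several ideas are borrowed. Existence by compactness together with uniqueness by dispersion goes back to \citet{GV}. The use of uniqueness and time reversal to turn an energy inequality into an identity is classical, see \citet[Section~3.3]{Caz}. Deducing strong convergence from an energy identity is Ball's method in the theory of attractors, see \citet{Ball} and \citet{MRW}. Limits like those of Lemma~\ref{limit} are used in optimal control by \citet{HMMS}. The formal expression of $J$ and its bound by the Hardy inequality are taken from \citet{CT19}, where they serve to rule out blow-up. This bound is a form of the weak coupling condition of \citet{BCC13}. The final covering argument is that of \citet{BMS}.

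\section{Classical estimates}\label{tools}

\emph{Sobolev and Rellich.} The embedding $\cH^1\subset L^p$ is continuous for $2\le p\le6$ and compact for $2\le p<6$. In particular, a sequence which is bounded in $\cH^1$ and converges in $L^2$ converges weakly in $\cH^1$, and strongly in $L^p$ for $2\le p<6$.

\medskip
\noindent\emph{Hardy.} One has $\||x|^{-1}f\|_2\le2\|\nabla f\|_2$ for $f\in H^1(\R^3)$. The potential $K=\min(\log|x|,0)$ belongs to $L^6\cap H^1_{loc}$ and $|\nabla K|\le|x|^{-1}$. Hence
\begin{equation}\label{hardy}
\|f\nabla K\|_2\le2\|f\|_{\cH^1}.
\end{equation}
Since $\|Kf\|_2\le\|K\|_6\|f\|_3$, multiplication by $K$ is compact from $\cH^1$ to $L^2$.

\medskip
\noindent\emph{Dispersion.} By Mehler's formula, for $0<|t|<\pi/2$ the kernel of $e^{itH}$ has constant modulus $(2\pi|\sin2t|)^{-3/2}$. Riesz-Thorin interpolation with the conservation of the $L^2$ norm gives
\begin{equation}\label{disp}
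\|e^{itH}f\|_3\le C|t|^{-1/2}\|f\|_{3/2},\qquad0<|t|\le1 .
\end{equation}

\medskip
We end with some conventions. The letter $I$ denotes a compact interval. The spaces $L^r(I)$ decrease with $r$, so we may and do assume $1<r\le2$. We denote by $P_n$ the orthogonal projection onto the span of the first $n$ Hermite functions, which are the eigenfunctions of $H$. We set
\[
Y(I)=\Big\{z\in\cC(I;L^2)\;:\;\sup_{t\in I}\|z(t)\|_{\cH^1}<\infty\Big\}.
\]
Elements of $Y(I)$ are weakly continuous in $\cH^1$, and continuous in $L^p$ for $2\le p<6$. For $z\in Y(I)$, $F\in L^1(I;L^2)$ and $t_0\in I$, the Duhamel formula
\[
z(t)=e^{i(t-t_0)H}z(t_0)+i\int_{t_0}^te^{i(t-s)H}F(s)\,ds,\qquad t\in I,
\]
is equivalent to the equation
\begin{equation}\label{lin}
\partial_tz=i(Hz+F),
\end{equation}
understood in integrated form in $\cH^{-1}$. Indeed, both amount to the same scalar equation for each Hermite coefficient. A \emph{solution on $I$ with control $u\in L^r(I)$} is a function $\psi\in Y(I)$ which satisfies \eqref{lin} with $F=\sigma|\psi|^2\psi-uK\psi$. This $F$ belongs to $L^r(I;L^2)$ by the Sobolev inequality.

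\section{Proof of Theorem \ref{main}}

For $f\in\cH^1$, define
\[
E(f)=\|f\|_{\cH^1}^2+\frac\sigma2\|f\|_4^4,\qquad V(f)=(Kf,f),\qquad J(f)=2(i\nabla f,f\nabla K).
\]
By \eqref{hardy}, $J$ is a bounded quadratic form on $\cH^1$, with
\begin{equation}\label{Jbound}
|J(f)|\le4\|f\|_{\cH^1}^2\le4E(f).
\end{equation}

\subsection{Global existence theory}\label{global}

We begin with the usual balance law for the density $|z|^2$.

\begin{lem}\label{mass}
Let $z\in Y(I)$ satisfy \eqref{lin} with $F\in L^1(I;L^2)$. Then $\|z\|_2^2$ and $V(z)$ are absolutely continuous on $I$, and
\[
\frac d{dt}\|z\|_2^2=2(iF,z),\qquad\frac d{dt}V(z)=J(z)+2(iF,Kz).
\]
In particular, $\frac d{dt}V(\psi)=J(\psi)$ for every solution $\psi$.
\end{lem}

\begin{proof}
Let $a\in H^1_{loc}$ be real and bounded, with $|\nabla a|\le|\nabla K|$. By \eqref{hardy}, multiplication by $a$ is bounded on $\cH^1$. We have
\[
(az(t),z(t))-(az(s),z(s))=\big(z(t)-z(s),\,a(z(t)+z(s))\big).
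\]
Moreover $z$ belongs to $W^{1,1}(I;\cH^{-1})$, and is bounded and weakly continuous in $\cH^1$. Hence $(az,z)$ is absolutely continuous, and almost everywhere
\[
\frac d{dt}(az,z)=2(\partial_tz,az)=2(i\nabla z,z\nabla a)+2(iF,az).
\]
The choice $a=1$ gives the first identity. For the second, take $a=\max(-j,\min(K,j))$, integrate in time, and let $j\to\infty$. Dominated convergence applies by \eqref{hardy} and because $Kz$ is bounded in $L^2$. Finally, for a solution, $F$ is the product of $\psi$ by a real function, so $(iF,K\psi)=0$.
\end{proof}

The next lemma is the only place where dispersion is used.

\begin{lem}\label{unique}
Two solutions $\psi,\varphi$ on $I$ with the same control $u\in L^r(I)$ which agree at one time agree on $I$.
\end{lem}

\begin{proof}
Set $z=\psi-\varphi$. The set of times at which $z$ vanishes is closed, so it suffices to show that it is open in $I$. After a translation, assume $z(0)=0$. We work on $[0,\tau]\subset I$ with $\tau\le1$, negative times being handled in the same way. The constants below do not depend on $\tau$.

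The function $z$ satisfies \eqref{lin} with $F=G-uKz$, where $G=\sigma(|\psi|^2\psi-|\varphi|^2\varphi)$. By the H\"older and Sobolev inequalities,
\[
\|G\|_{3/2}\le C\big(\|\psi\|_6^2+\|\varphi\|_6^2\big)\|z\|_3\le C\|z\|_3 .
\]
Let $D=\|z\|_{L^2(0,\tau;L^3)}$, which is finite. Since $(iKz,z)=0$, Lemma~\ref{mass} gives
\[
\|z(t)\|_2^2=2\int_0^t(iG,z)\,ds\le CD^2,\qquad0\le t\le\tau .
\]
Thus $\|Kz(t)\|_{3/2}\le\|K\|_6\|z(t)\|_2\le CD$. The Duhamel formula and \eqref{disp} now yield
\[
\|z(t)\|_3\le C\int_0^t(t-s)^{-1/2}\big(\|z(s)\|_3+D|u(s)|\big)\,ds .
\]
Define $b$ by $1/b+1/r=3/2$. As $1<r\le2$, we have $1\le b<2$ and $\|z\|_{L^r(0,\tau;L^3)}\le D$. By Young's convolution inequality,
\[
D\le C\,\|t^{-1/2}\|_{L^b(0,\tau)}\big(1+\|u\|_{L^r(I)}\big)\,D .
\]
Since $b<2$, the norm $\|t^{-1/2}\|_{L^b(0,\tau)}$ tends to $0$ with $\tau$. Hence $D=0$ for small $\tau$.
\end{proof}

The following lemma will be applied twice: to Galerkin approximations, and then to solutions.

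\begin{lem}\label{limit}
Let $t_0\in I$ and let $u_n\rightharpoonup u$ weakly in $L^r(I)$. Take either $\Pi_n=P_n$ for all $n$, or $\Pi_n=\mathrm{Id}$ for all $n$. Suppose that $\psi_n\in Y(I)$ satisfies
\begin{equation}\label{approx}
\partial_t\psi_n=iH\psi_n+i\Pi_n\big(\sigma|\psi_n|^2\psi_n-u_nK\psi_n\big),
\end{equation}
that $\sup_{n,t}\|\psi_n(t)\|_{\cH^1}<\infty$, and that $\psi_n(t_0)\to\psi_0$ in $L^2$. Then there is a solution $\psi$ on $I$ with control $u$ and $\psi(t_0)=\psi_0$, and $\psi_n\to\psi$ in $\cC(I;L^p)$ for $2\le p<6$.
\end{lem}

\begin{proof}
By \eqref{approx}, $\partial_t\psi_n$ is bounded in $L^r(I;\cH^{-1})$. Therefore
\[
\|\psi_n(t)-\psi_n(s)\|_2^2\le C\|\psi_n(t)-\psi_n(s)\|_{\cH^{-1}}\le C|t-s|^{1-1/r}.
\]
By the Rellich and Arzel\`a-Ascoli theorems, $(\psi_n)$ is relatively compact in $\cC(I;L^2)$. Consider a subsequence converging to some $\psi$. Then $\psi\in Y(I)$, $\psi(t_0)=\psi_0$, and the convergence holds in $\cC(I;L^p)$ for $2\le p<6$ by interpolation with the $L^6$ bound. If $h$ is a finite linear combination of Hermite functions, then for large $n$
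\[
(\psi_n(t)-\psi_n(t_0),h)=\int_{t_0}^t\Big[(i\psi_n,Hh)+\sigma(i|\psi_n|^2\psi_n,h)-u_n\,(i\psi_n,Kh)\Big]ds .
\]
The three scalar products under the integral converge uniformly on $I$, and $u_n\rightharpoonup u$. We can thus pass to the limit, and $\psi$ is a solution with control $u$. By Lemma~\ref{unique}, it does not depend on the subsequence, so the whole sequence converges.
\end{proof}

\begin{prop}\label{exist}
Let $u\in L^r(I)$, $t_0\in I$ and $\psi_0\in\cH^1$. There is a unique solution $\psi$ on $I$ with control $u$ and $\psi(t_0)=\psi_0$. It belongs to $\cC(I;\cH^1)$, and for all $t\in I$
\begin{equation}\label{energy}
E(\psi(t))=E(\psi_0)+\int_{t_0}^tu\,J(\psi)\,ds
\end{equation}
and
\begin{equation}\label{bound}
\|\psi(t)\|_{\cH^1}^2\le E(\psi_0)\exp\big(4\|u\|_{L^1(I)}\big).
\end{equation}
\end{prop}

\begin{proof}
Uniqueness is Lemma~\ref{unique}.

\medskip
\emph{Existence:} Consider the ordinary differential equation in the range of $P_n$
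\[
\partial_t\psi_n=iP_nR_n,\qquad R_n=H\psi_n+\sigma|\psi_n|^2\psi_n-uK\psi_n,\qquad\psi_n(t_0)=P_n\psi_0 .
\]
This is \eqref{approx} with $\Pi_n=P_n$ and $u_n=u$. The vector field is polynomial with integrable coefficients and preserves $\|\psi_n\|_2$. So there is an absolutely continuous solution on all of $I$.

Set $e_n=E(\psi_n)$ and $v_n=V(\psi_n)$. Then
\begin{equation}\label{galerkin}
e_n'-u\,v_n'=2(R_n,\partial_t\psi_n)=2(R_n,iP_nR_n)=0 .
\end{equation}
Both $(iP_nK\psi_n,K\psi_n)$ and $(i|\psi_n|^2\psi_n,K\psi_n)$ vanish, so Lemma~\ref{mass} gives
\[
v_n'=J(\psi_n)+2\sigma\big(i|\psi_n|^2\psi_n,(P_n-\mathrm{Id})K\psi_n\big).
\]
Let $\delta_n$ be the norm of $(P_n-\mathrm{Id})K:\cH^1\to L^2$. It tends to $0$, because $K:\cH^1\to L^2$ is compact. By \eqref{Jbound} and the Sobolev inequality, there is an absolute constant $C_0$ such that
\[
|v_n'|\le4e_n+C_0\delta_ne_n^2 .
\]
Let $M=(1+\sup_nE(P_n\psi_0))\exp(5\|u\|_{L^1(I)})$, and take $n$ so large that $C_0\delta_nM\le1$. On any interval containing $t_0$ on which $e_n\le M$, we have $|e_n'|\le5|u|e_n$ by \eqref{galerkin}, and so $e_n<M$ by Gr\"onwall's lemma. By continuity,
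\begin{equation}\label{uniform}
e_n\le M\quad\text{and}\quad|v_n'|\le5M\quad\text{on }I .
\end{equation}
Lemma~\ref{limit} now shows that $\psi_n$ converges to a solution $\psi$ with $\psi(t_0)=\psi_0$.

\medskip
\emph{Energy identity:} We have $v_n\to V(\psi)$ uniformly, and $\frac d{dt}V(\psi)=J(\psi)$ by Lemma~\ref{mass}. Hence
\[
\int_{t_0}^tw\,v_n'\,ds\longrightarrow\int_{t_0}^tw\,J(\psi)\,ds
\]
for every step function $w$. By \eqref{uniform} and density, this extends to every $w\in L^1(I)$, and in particular to $w=u$. Moreover $E(P_n\psi_0)\to E(\psi_0)$, and $\psi_n(t)\to\psi(t)$ weakly in $\cH^1$ and strongly in $L^4$. Integrating \eqref{galerkin}, we obtain
\[
E(\psi(t))\le\liminf_{n\to\infty}e_n(t)=E(\psi(t_0))+\int_{t_0}^tu\,J(\psi)\,ds
\]
for every $t\in I$, on either side of $t_0$. Now restart the construction at time $t$ from the datum $\psi(t)$. By Lemma~\ref{unique}, it produces the same solution $\psi$. The inequality therefore also holds with $t$ and $t_0$ exchanged, which proves \eqref{energy}.

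\medskip
\emph{Continuity and bound:} By \eqref{energy}, $E(\psi(t))$ is continuous in $t$. So is $\|\psi(t)\|_4$, and hence so is $\|\psi(t)\|_{\cH^1}$. Together with weak continuity, this gives $\psi\in\cC(I;\cH^1)$. Finally, \eqref{bound} follows from \eqref{energy}, \eqref{Jbound} and Gr\"onwall's lemma.
\end{proof}

Taking $t_0=0$ and $I=[-T,T]$ with $T$ arbitrary proves the first part of Theorem~\ref{main}.

\subsection{Meagerness of the attainable set}\label{meager}

\begin{prop}\label{strong}
Let $I=[-T,T]$, let $u_n\rightharpoonup u$ weakly in $L^r(I)$, and let $\psi_n$, $\psi$ be solutions on $I$ with controls $u_n$, $u$. If $\psi_n(0)\to\psi(0)$ in $\cH^1$, then $\psi_n\to\psi$ in $\cC(I;\cH^1)$.
\end{prop}

\begin{proof}
Set $z_n=\psi_n-\psi$. The sequence $(u_n)$ is bounded in $L^r(I)$. By \eqref{bound} and Lemma~\ref{limit}, $z_n$ is bounded in $\cC(I;\cH^1)$ and tends to $0$ in $\cC(I;L^2\cap L^4)$. Below, $o(1)$ denotes a quantity which tends to $0$ uniformly on $I$.

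Let $Q(f)=B(f,f)$, where $B$ is a bounded symmetric real-bilinear form on $\cH^1$. Then
\begin{equation}\label{split}
Q(\psi_n)-Q(\psi)-Q(z_n)=2B(z_n,\psi)=o(1).
\end{equation}
Otherwise, $B(z_n(t_n),\psi(t_n))$ would stay away from $0$ along a subsequence, for some times $t_n\to t$. This is impossible, since $z_n(t_n)\rightharpoonup0$ weakly and $\psi(t_n)\to\psi(t)$ strongly in $\cH^1$.

Subtract the identities \eqref{energy} for $\psi_n$ and $\psi$. The initial energies differ by $o(1)$, and so do the quartic terms. Applying \eqref{split} to $Q=\|\cdot\|_{\cH^1}^2$ and to $Q=J$, we get
\[
\|z_n(t)\|_{\cH^1}^2=\int_0^tu_n\,J(z_n)\,ds+\int_0^t(u_n-u)\,J(\psi)\,ds+o(1).
\]
As $J(\psi)$ is bounded, the last integral tends to $0$ for each $t$ by weak convergence. It is equicontinuous in $t$ by H\"older's inequality, so it is $o(1)$. By \eqref{Jbound}, there are thus numbers $\epsilon_n\to0$ such that
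\[
\|z_n(t)\|_{\cH^1}^2\le\epsilon_n+4\,\Big|\int_0^t|u_n(s)|\,\|z_n(s)\|_{\cH^1}^2\,ds\Big|,\qquad t\in I .
\]
Gr\"onwall's lemma gives $\sup_I\|z_n\|_{\cH^1}^2\le\epsilon_n\exp(4\|u_n\|_{L^1(I)})$, which tends to $0$.
\end{proof}

We can now finish the proof of Theorem~\ref{main}. For each integer $m\ge1$, let $U_m$ be the closed ball of center $0$ and radius $m$ in $L^{1+1/m}([-m,m])$, its elements being extended by zero to $\R$. Set
\[
\mathcal A_m=\big\{\Phi^u(t)(\psi_0)\;:\;|t|\le m,\ u\in U_m\big\}\subset\mathcal A(\psi_0).
\]
By reflexivity, every sequence $(t_n,u_n)$ in $[-m,m]\times U_m$ has a subsequence along which $t_n\to t$ and $u_n\rightharpoonup u\in U_m$. By Propositions~\ref{exist} and~\ref{strong}, $\Phi^{u_n}(t_n)(\psi_0)\to\Phi^u(t)(\psi_0)$ in $\cH^1$ along this subsequence. Hence $\mathcal A_m$ is compact.

Conversely, let $t\in\R$ and $u\in L^r_{loc}(\R)$ with $r>1$. By uniqueness, $\Phi^u(t)(\psi_0)$ does not change when $u$ is replaced by $\tilde u=u\mathbf 1_{[-|t|,|t|]}$. For $m$ large, we have $|t|\le m$, $1+1/m\le r$, and
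\[
\|\tilde u\|_{L^{1+1/m}(\R)}\le\max\big(\|\tilde u\|_{L^1(\R)},\|\tilde u\|_{L^r(\R)}\big)\le m .
\]
Thus $\Phi^u(t)(\psi_0)\in\mathcal A_m$, and $\mathcal A(\psi_0)=\bigcup_{m\ge1}\mathcal A_m$. \qed

\section{Conclusion}

For equation \eqref{NLS} with $L^r_{loc}$ controls, $r>1$, the obstruction to controllability follows from uniqueness and from the energy identity. The boundedness of the control operator, assumed by \citet{BMS}, is replaced by the boundedness of the quadratic form $J$.

The explicit form of $K$ played no role. After a change of the numerical constants, the same proof gives Theorem~\ref{main} for every real $K\in L^6\cap H^1_{loc}$ such that $\|f\nabla K\|_2\le C\|f\|_{\cH^1}$ for all $f\in\cH^1$. Controls which are only in $L^1_{loc}$ lie outside Theorem~\ref{main} and are not treated here.

\end{document}
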